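# Worst-Case Age of Information under Semi-Randomized Policy Improvement with Multi-Packet Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case age of information (AoI) of the low-complexity policy of Zhou and Saad is analyzed for $K$ devices that send multi-packet updates over one shared channel. That policy applies one step of policy improvement to a semi-randomized base policy. First, base probabilities that are positive, sum to one, and do not depend on the update sizes are considered. For $K\ge3$ and zero generation time, the worst-case ratio to the minimum AoI is shown to lie between $1/(6p_{\min})$ and $3/p_{\min}$, where $p_{\min}$ is the smallest probability. With the probabilities used by Zhou and Saad, it is therefore linear in $K$ on reliable channels, and unbounded for three devices on noisy channels. Next, optimized probabilities are shown to guarantee a ratio of $3+1/L_{\min}$, where $L_{\min}$ is the smallest update size. The constant 3 is proved to be tight when updates take time to generate, even if this time is an arbitrarily small fixed fraction of the transmission time. In the construction, identical devices with long updates start from synchronized states, and the improvement step gains asymptotically nothing. The same holds for exact lookahead of any depth that is sublinear in the update size. Finally, for optimized probabilities and zero generation time, the worst-case ratio is shown to lie between $9/5$ and 3, where the lower bound uses age limits that are reached.

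**Index Terms.** Age of information, Internet of Things, scheduling, policy improvement, lower bounds.

## I. Introduction

Monitoring applications in the Internet of Things (IoT) depend on recent measurements. Their freshness is commonly quantified by the *age of information* (AoI), the time since the newest delivered measurement was taken [2]. When an update consists of many packets, the receiver benefits only after the last one arrives. A scheduler must then decide both which device to serve and whether a partly sent update is still worth finishing.

Several versions of this problem have been studied. The authors in [3] give performance guarantees for randomized and index policies with single-packet updates. The works in [4] and [5] characterize when a single source should abandon an update. Zhou and Saad [1] formulate the multi-device problem with non-uniform update sizes as a Markov decision process (MDP). To avoid its exponential state space, they compute the additive value function of a semi-randomized base policy and act greedily with respect to it. This policy is never worse than its base and is nearly optimal in their simulations. A similar construction is used in [6]. Zhao, Tripathi, and Kadota [7] derive a lower bound for mixed update sizes, a randomized policy within a factor 3 of it, and a Max-Weight policy with a constant-factor guarantee. The work in [8] develops an index heuristic for non-preemptive transmission.

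These works leave the worst-case quality of the policy in [1] undetermined, and [7] points out that it has no performance guarantee. One-step policy improvement is classical [9], and its worst case has been examined for other problems, such as knapsack [10]. However, we know of no such analysis for multi-packet AoI scheduling. The difficulty is that the base policy drops updates optimally, so its value function is given only by a Bellman equation.

The main contribution of this paper is a worst-case analysis of this policy on a single channel. We determine its scheduling index asymptotically for long updates, in the states needed for the following results.

- For $K\ge3$, zero generation time, and positive size-independent base probabilities that sum to one, the worst-case ratio has order exactly $1/p_{\min}$ (Theorem 2). The lower bound holds from every initial state and for arbitrarily large age limits.
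- Optimized base probabilities guarantee a ratio of $3+1/L_{\min}$ (Theorem 1). In the model with non-zero generation time from [1, Appendix A], the constant 3 cannot be lowered. From synchronized initial states, neither one improvement step nor lookahead of depth $o(L)$ gains a constant fraction over the base (Theorem 3).
- With zero generation time and device-specific age limits that are reached, optimized probabilities can still lose a factor approaching $9/5$ (Theorem 4).

The upper bound combines the standard policy improvement inequality with the argument of [3] and [7]. The index analysis and the lower bounds are the new results.

The remainder of the paper proceeds as follows. Section II describes the model and the policies. Section III analyzes the base policy. Sections IV and V give the lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Monitoring Model

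We use the model of [1, Section II and Appendix A] with one channel. Time is slotted, and at most one of $K$ devices is scheduled per slot. An update of device $k$ has $L_k\ge2$ packets. Each transmitted packet is received independently with probability $\lambda_k\in(0,1]$, and feedback is immediate. A scheduled device either *continues* its current update or *restarts* with a new one.

Generating an update takes $\tau_k\ge0$ slots, where $\tau_k=0$ is the basic model of [1]. We write $g_k=(\tau_k-1)^+$ and $N_k=L_k+g_k$, and omit $k$ when one device is discussed.

### B. Age of Information Model

The state of a device is $x=(a,b,D)$. Here $a$ is the AoI at the receiver, $b$ is the AoI at the device, and $D\in\{1,\dots,N\}$. If $D\le L$, the device is *ready* and has $D$ packets left. Otherwise, it is generating an update and cannot be scheduled. The transitions are as follows.

- An unscheduled device moves to $x^+=(a+1,\,b+1,\,D-\mathbb 1\{D>L\})$.
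- A continuing device moves to $x^+$ on failure. On success, it moves to $(a+1,b+1,D-1)$ if $D>1$. If $D=1$, it *delivers* the update and moves to $(b+1,0,N)$.
- If $\tau=0$, a restarting device moves to $(a+1,1,L-1)$ on success and to $(a+1,0,L)$ on failure. If $\tau\ge1$, it moves to $(a+1,0,N)$.

The ages in [1] have finite upper limits. We use the same limit $\hat A_k$ for both ages of device $k$. Equivalently, the ages grow freely and the device costs $\min\{a,\hat A_k\}$ per slot. Initial network states satisfy $b\le a$ for every device, and the dynamics preserve this inequality.

### C. Problem Formulation

For a given initial state, let $J^\pi$ be the limit superior of the expected time-average total cost under policy $\pi$, and let $J^*=\min_\pi J^\pi$.

**Definition 1** ([1]). Let $\boldsymbol p=(p_k)$ be nonnegative with $\sum_kp_k\le1$. The *semi-randomized base policy* offers each slot independently to device $k$ with probability $p_k$. A ready device that receives an offer continues or restarts so as to minimize its own average cost.

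Let $\theta_k$ be this minimum cost and $V_k$ its relative value function, obtained as the limit of the centered discounted value functions (Appendix A). They satisfy the per-device Bellman equation of [1], which we write as

$$\theta+V(x)=\min\{a,\hat A\}+V(x^+)-p\,I(x).\tag{1}$$

Here $I(x)=0$ during generation, and the *index* of a ready device is

$$I(x)=V(x^+)-\min_{v\in\{\text{continue},\,\text{restart}\}}\mathbb E[V(x')\mid x,v].\tag{2}$$

The base policy has average cost $B(\boldsymbol p)=\sum_k\theta_k$. We put $B^*=\inf_{\boldsymbol p}B(\boldsymbol p)$.

**Definition 2.** In every slot, the policy $\pi_H$ takes the first action of an optimal policy for the $H$-slot network problem with terminal cost $\hat V=\sum_kV_k$. Ties are broken arbitrarily.

The policy of Zhou and Saad is $\pi_1$. Whenever some index is positive, it serves a device with the largest index. The policy $\pi_H$ is the greedy policy after $H-1$ sweeps of exact value iteration on the joint state space, started from $\hat V$. Our goal is to bound $J^{\pi_H}/J^*$.

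## III. Structural Properties of the Base Policy

For one device, define

$$\mu=p\lambda,\qquad T=g+L/\mu,\qquad W(a)=V(a,0,N).$$

Thus $T$ is the mean time that the base policy needs to generate and send an update. We extend $W$ to real arguments by linear interpolation. The monotonicity in the next lemma is due to [1].

**Lemma 1.** The function $V$ is nondecreasing in $a$ and $b$. For fixed $D$, it is concave along the directions $(1,0)$ and $(1,1)$ in $(a,b)$. If $\tau=0$, then $V(a,b,L)=W(a)$ for all $b$.

**Lemma 2.**

(a) We have $\theta\le\min\{\hat A,(3+1/L)T/2\}$. If $\tau=0$, then $\theta\le\min\{\hat A,3T/2\}$.

(b) Under any policy, suppose that the expected fraction of slots given to the device tends to $q$ along some sequence of horizons. Along this sequence, its average cost has limit inferior at least $\frac12\min\{\hat A,\ g+L/(\lambda q)\}$.

*Proof:* See Appendix A for both lemmas. ∎

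These estimates give the guarantees against which our constructions are measured.

**Theorem 1.** For every $\boldsymbol p$, every $H\ge1$, and every initial state,

$$J^{\pi_H}\le B(\boldsymbol p),\qquad B^*\le(3+1/L_{\min})J^*.$$

If all generation times are zero, then $B^*\le3J^*$, and $B(\boldsymbol p)\le3J^*/p_{\min}$ whenever $p_{\min}=\min_kp_k>0$.

*Proof:* Let $\mathcal T$ be the Bellman operator of the network. Summing (1) over the devices gives $\mathcal T\hat V\le\hat V+B(\boldsymbol p)$. By monotonicity, $U=\mathcal T^{H-1}\hat V$ satisfies $\mathcal TU\le U+B(\boldsymbol p)$. Since $\pi_H$ attains $\mathcal TU$ and $U$ is bounded, summing over time proves the first inequality.

Next, let $(q_k)$ be a limit point of the scheduling fractions of an optimal policy. Comparing the two parts of Lemma 2 with $p_k=q_k$ proves both bounds on $B^*$. Using only $q_k\le1$ proves the last bound. ∎

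Lower bounds require information about the index itself. Let

$$r=(D-L)^++\frac{\min\{D,L\}}{\mu},\qquad C(x)=\Big(a-\frac{3T}2\Big)r+\frac{r^2}2+(b+r)T.\tag{3}$$

The quantity $r$ is the mean time needed to finish the current update under the base policy.

**Lemma 3.** Let $L\to\infty$, with $\mu$ bounded away from zero, $g=O(L)$, and $\hat A\ge40T$. Shift $V$ by a constant so that $W(T)=T^2$. The following estimates hold uniformly over the stated ranges.

(a) $\theta=3T/2+o(L)$, and $W(a)=aT+o(L^2)$ for $T/2\le a\le5T$.

(b) If $\tau=0$ and $b\le a$, then

$$pI(x)\ge\min\{a,2T\}-T/2-o(L).\tag{4}$$

If, in addition, $D=L$ and $L\le a\le2T$, then

$$pI(x)=(a-T/2)^++o(L).\tag{5}$$

(c) Fix $\kappa>0$. Consider ready states with $3T/4\le a\le3T$, $\kappa T\le b\le3T$, $b+r\ge3T/4$, and $C(x)\le aT-\kappa T^2$. Then $V(x)=C(x)+o(L^2)$, continuing is the unique minimizer in (2) for large $L$, and

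$$pI(x)=a+r-T/2+o(L).\tag{6}$$

*Proof:* See Appendix B. ∎

Lemma 3 exposes two weaknesses. By (5), starting an update has almost no value until the AoI reaches $T/2$, so a device with a small base probability waits too long. By (6), sending a packet lowers the priority of the update being sent, because it lowers $r$. The next two sections exploit these effects in turn.

## IV. Lower Bound for Size-Independent Base Policies

The base policy used in [1] has $p_k=\lambda_k/\sum_j\lambda_j$. The following theorem covers this choice and every other positive distribution that ignores the update sizes.

**Theorem 2.** Fix $K\ge3$, reliabilities $(\lambda_k)$, and positive probabilities with $\sum_kp_k=1$. Let all generation times be zero. For every $\varepsilon>0$, there are update sizes such that, for all sufficiently large age limits and every initial state,

$$J^{\pi_1}\ge\Big(\frac1{6p_{\min}}-\varepsilon\Big)J^*.$$

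Hence the supremum of $J^{\pi_1}/J^*$ over update sizes and age limits lies in $[1/(6p_{\min}),\,3/p_{\min}]$.

*Proof:* See Appendix C. ∎

From Theorem 2, the worst-case ratio for the base in [1] has order $\sum_j\lambda_j/\lambda_{\min}$. It lies between $K/6$ and $3K$ on reliable channels, and it is unbounded over noisy channels already for $K=3$. The comparison policy in the proof is itself semi-randomized. Choosing the probabilities well can therefore matter more, by an arbitrarily large factor, than performing the improvement step. This does not conflict with the performance comparisons in [1], which use short updates of similar sizes.

## V. Lower Bounds for Optimized Base Policies

Along a sequence of networks, we call the base policies *asymptotically optimal* if $B(\boldsymbol p)\le(1+o(1))B^*$. This includes every exact minimizer of $B$.

### A. Non-zero Generation Time

Fix $K\ge3$ and $\gamma\in(0,1]$, and let $L\to\infty$. Consider $K$ identical devices with

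$$\lambda=1,\qquad g=\lceil\gamma L\rceil,\qquad\hat A\ge160KT,\qquad\text{where now } T=g+KL.\tag{7}$$

For a ready device, put $y=a+KD$ and $z=b+KD$. These are the two ages projected to the time of delivery when the device receives every $K$th slot. We first show that lookahead preserves the priority rule (6), except for the last $H$ packets of an update.

**Lemma 4.** In the networks (7), $B^*=3KT/2+o(L)$, and the uniform base is asymptotically optimal. Take any asymptotically optimal bases and any $H=o(L)$. There are a constant $\varepsilon>0$ and a nonnegative sequence $\eta=o(L)$ with the following property for large $L$.

Suppose that some device is ready and that every ready device satisfies

$$|y-2T|\le\varepsilon T,\qquad|z-T|\le\varepsilon T.\tag{8}$$

Then $\pi_H$ lets a ready device $j$ continue, and either $D_j\le H$ or $y_j\ge y_k-\eta$ for every ready $k$.

*Proof:* See Appendix D. ∎

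**Theorem 3.** In the networks (7), take any asymptotically optimal bases and any $H=o(L)$. Let each device start in a state $(a_k,0,N)$ with $a_k=T+o(L)$. Then

$$\frac{J^{\pi_H}}{B(\boldsymbol p)}\to1,\qquad\liminf_{L\to\infty}\frac{J^{\pi_H}}{J^*}\ge\frac{3(K+\gamma)}{K+2+2\gamma}.$$

*Proof:* See Appendix E. ∎

The lower bound tends to 3 as $K$ grows, for every fixed $\gamma$. Thus, over networks with generation times and sizes at least $L_0$, and over their initial states, the worst-case ratio with an optimized base lies between $3$ and $3+1/L_0$. Since the theorem covers every sequence $H=o(L)$, a constant-fraction gain on these instances requires lookahead of depth $\Omega(L)$. The theorem also applies to the base in [1], which is uniform here.

The proof shows that $\pi_H$ keeps all $K$ updates at nearly equal progress forever. Each update takes about $KL$ slots to send, whereas serving the devices in turn takes about $L$. The age limits are never reached.

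### B. Zero Generation Time

Without generation time, we obtain a smaller gap that holds from every initial state.

**Theorem 4.** For every $\varepsilon>0$, there is a sequence of networks with reliable channels, zero generation times, a common size $L\to\infty$, and two different age limits, with the following property. For any asymptotically optimal bases, all large $L$, and every initial state,

$$J^{\pi_1}\ge(9/5-\varepsilon)J^*.$$

*Proof:* See Appendix F. ∎

Here the optimized base gives almost no slots to the devices with the smaller age limit. The improved policy then leaves them at that limit, although round robin serves them profitably.

## VI. Conclusion

We have analyzed semi-randomized policy improvement for multi-packet updates on one channel. With zero generation time and at least three devices, a positive size-independent base distribution has a worst-case ratio of order $1/p_{\min}$. With optimized bases, long updates, and non-zero generation time, the worst-case constant is 3, even with sublinear lookahead. That lower bound concerns synchronized initial states, and we do not claim it for all initial states. For optimized bases and zero generation time, our bounds of $9/5$ and 3 do not meet. Closing this gap and treating random update arrivals remain open.

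## Appendix A: Proofs of Lemmas 1 and 2

We first justify (1). The truncated per-device MDP is finite. If $p=0$, its optimal average cost is $\hat A$ from every state. If $p>0$, continuing at every offer leads from any state to $(\min\{N,\hat A\},0,N)$. Every recurrent class of a stationary rule contains a delivery, or a restart at receiver age $\hat A$, and is therefore reachable from that state. The MDP is thus weakly communicating, and its optimal average cost is constant.

In both cases, the optimal $\alpha$-discounted value has the expansion $V_\alpha=\theta/(1-\alpha)+V+o(1)$ as $\alpha\uparrow1$ [11, Chapters 8 and 10]. Substituting it in the discounted Bellman equation gives (1).

*Lemma 1.* Use discounted value iteration from zero. The cost is nondecreasing and concave. Every transition maps $(a,b)$ to $(a+1,b+1)$, $(b+1,0)$, or $(a+1,\text{constant})$. These maps preserve order and send each of the two directions to $(1,0)$, $(1,1)$, or $(0,0)$. Expectations and minima preserve monotonicity and concavity.

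If $\tau=0$ and $D=L$, monotonicity makes restarting at least as good as continuing. Independence of $b$ at $D=L$ is then also preserved by each iteration. All these properties pass to the limits.

*Lemma 2(a).* Without restarts, the times $Y$ between deliveries are i.i.d., with mean $T$ and variance $L(1-\mu)/\mu^2\le T^2/L$. The AoI just after a delivery equals the preceding $Y$. The untruncated average AoI is therefore

$$T+\frac{\mathbb E[Y(Y-1)]}{2T}\le\Big(3+\frac1L\Big)\frac T2.$$

For $\tau=0$, restart at each offer until the first packet succeeds. This replaces the first term by $1+(L-1)/\mu$ and gives $(3L-1)/(2\mu)$, as in [7].

*Lemma 2(b).* The delivery rate is at most $\nu=\lambda q/L$. Every delivery after the first leaves an AoI of at least $N>g+1$. Hence the limiting fraction of slots with $a\le u$ is at most $\nu(u-g)^+$.

If $\nu=0$, the claim follows immediately. Otherwise, put $S=g+1/\nu$. For $0\le u\le S$, this fraction is at most $u/S$, so the average cost is at least

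$$\int_0^{\min\{\hat A,S\}}(1-u/S)\,du\ge\tfrac12\min\{\hat A,S\}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Note that $T$ has the same order as $L$. Let $\sigma$ be the number of slots until the first delivery, let $d$ be the receiver AoI just after it, and put

$$Q_a(s)=\sum_{t=0}^{s-1}\big(\min\{a+t,\hat A\}-\theta\big).$$

Lemma 2 gives $\theta\le2T$. Each summand is thus at least $T-(3T-t)^+$, and for large $L$,

$$Q_a(s)\ge Ts-5T^2.\tag{9}$$

Optional stopping in (1) gives

$$V(x)\le\mathbb E[Q_a(\sigma)+W(d)]\tag{10}$$

for every sampling rule with $\mathbb E\sigma<\infty$. Equality holds for a minimizing rule. Such a rule has $\mathbb E\sigma<\infty$, as is seen by stopping at $\min\{\sigma,n\}$ and using (9) and the boundedness of $V$.

Call a slot *marked* if it is offered to the device and the channel is good. The marks are i.i.d. with probability $\mu$. Let $G$ be the event that, in every interval within the first $30T$ slots, the number of marks is within $L^{2/3}$ of its mean. Hoeffding's inequality and a union bound give $\Pr(G)\to1$.

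On $G\cap\{\sigma\le30T\}$, every sampling rule has one of two outcomes:

1. No restart occurs. Then $\sigma=r+o(L)$ and $d=b+\sigma$.
2. A restart occurs. After the last restart and the ensuing generation, every marked slot carries a packet of the delivered update. Hence $d=T+o(L)$ and $\sigma\ge d$.

*Step 1: the scale of $W$.* Put $\Delta=W(T)-W(0)$ and use equality in (10) at $(0,0,N)$. Since $W(d)\ge W(0)$, (9) gives $\mathbb E\sigma\le5T$, so $\Pr(\sigma>30T)\le1/6$. From this state, both outcomes have $d=T+o(L)$. Therefore $\mathbb E(T-d)^+\le T/2$ for large $L$.

By Lemma 1, $W(d)\ge W(T)-\Delta(T-d)^+/T$. Substituting gives $-\Delta\ge-5T^2-\Delta/2$, that is, $\Delta\le10T^2$. Consequently $W\ge-9T^2$, and concavity makes $W$ Lipschitz with constant $40T$ on $[T/4,\infty)$.

*Step 2: the limits of $\theta$ and $W$.* For $0\le a\le5T$, let

$$\psi(a)=T^2+\min_{s\ge T}\big\{(a-\theta)s+s^2/2\big\}\le7T^2.$$

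Consider the random variable in (10), starting from $(a,0,N)$. On $G\cap\{\sigma\le30T\}$, the age limit is not reached, and the variable is at least $\psi(a)-o(L^2)$. On $\{\sigma>30T\}$, it is at least $16T^2$ by (9). It is always at least $-14T^2$. Thus

$$W(a)\ge\psi(a)-o(L^2).\tag{11}$$

From any state, never restarting gives $\mathbb E\sigma=r$ and $\operatorname{Var}\sigma=O(L)$. By (10) and Jensen's inequality,

$$V(x)\le(a-\theta)r+r^2/2+W(b+r)+O(L).\tag{12}$$

At $x=(a,0,N)$, this matches (11) whenever $a\ge\theta-T$. Taking $a=\lceil T\rceil$ gives $T^2=(T-\theta)T+3T^2/2+o(L^2)$. Hence $\theta=3T/2+o(L)$, and

$$\psi(a)=aT-\tfrac12\big((T/2-a)^+\big)^2+o(L^2).\tag{13}$$

Together with (11) and (12), this proves (a).

If $\tau=0$ and $a<T/2$, restart at every offer up to and including the first marked slot after time $T/2-a$, and then continue. This rule has $\mathbb E\sigma=3T/2-a+O(1)$, $\operatorname{Var}\sigma=O(L)$, and $\mathbb Ed\le T$. It attains (11) up to $o(L^2)$. For $\tau=0$, therefore, (13) also describes $W$ on all of $[0,5T]$.

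*Step 3: general states.* Let $T/2\le a\le4T$ and $2T/3\le b+r\le9T/2$. Apply the argument of Step 2 to the two outcomes, and use (a) and (12). This gives

$$\min\{C(x),aT\}-o(L^2)\le V(x)\le C(x)+o(L^2).$$

Hence $V=C+o(L^2)$ in the range of (c), and also within distance $o(L)$ of that range.

In this range, continuing has expected next value $C(x)+o(L^2)$. This includes $D=1$, where $W(b+1)=bT+o(L^2)$. Restarting leads to states with $b\le1$ and $r=T+O(1)$, whose value is $aT+o(L^2)$. Continuing is therefore strictly better.

*Step 4: the index.* We use a standard fact about concave functions. Suppose that a concave sequence $f$ is within $\zeta L^2$ of a function $F$ with a 1-Lipschitz derivative, where $\zeta\to0$. Comparing $f(1)-f(0)$ with the chords of length $\lceil\sqrt\zeta L\rceil$ on both sides of zero gives $f(1)-f(0)=F'(0)+o(L)$.

By Lemma 1, this applies along the direction $(1,1)$. In (c), it gives $V(x^+)-V(x)=r+T+o(L)$. In the range of (5), it gives $V(x^+)-V(x)=T+(T/2-a)^++o(L)$. Equation (1) now yields (6) and (5).

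It remains to prove (4). For $a>3T$, it follows from (1) and $V(x^+)\ge V(x)$. For $b\le a\le3T$, run a minimizing rule from $x^+$, and copy its actions from $x$ with the same offers and channel outcomes.

The two receiver ages differ by exactly one until a newly sampled update is delivered. This takes at least the time $Y$ needed to see $L$ marks. Stop both copies at $\min\{Y,\lceil2T\rceil\}$, before any age limit is reached. Their terminal values are ordered by Lemma 1. Hence

$$V(x^+)-V(x)\ge\mathbb E\min\{Y,2T\}=T-o(L),$$

and (1) gives (4). ∎

## Appendix C: Proof of Theorem 2

Number the devices so that $p_1=p_{\min}\le1/3$. Fix $\delta\in(0,1)$, let $n\to\infty$, and choose

$$L_1=\lceil p_1\lambda_1n\rceil,\qquad L_k=\lceil\delta p_k\lambda_kn\rceil\quad(k\ge2).$$

Take any age limits of at least $50n$. Then $T_1=n+O(1)$ and $T_k=\delta n+O(1)$ for $k\ge2$, so Lemma 3 applies to every device.

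Let $\ell=\lfloor3\delta n/5\rfloor$. Call a slot *exceptional* if $a_k\le\ell$ for all $k\ge2$. After an initial period, this requires each of these devices to have had $L_k$ packets received in the preceding $\ell$ slots.

Give a received packet of device $k$ the weight $1/\lambda_k$. The weight received in one slot is bounded and has conditional mean at most one. An exceptional slot requires a total weight of at least

$$\sum_{k\ge2}L_k/\lambda_k\ge2\delta n/3$$

in $\ell$ slots. By Azuma's inequality, its probability is $e^{-\Omega(n)}$.

In a slot that is not exceptional, (4) gives some device $k\ge2$ an index of at least $\delta n/10-o(n)$. By (5), device 1 has index $o(n)$ when $D_1=L_1$ and $L_1\le a_1\le n/2$. For large $n$, it can therefore be scheduled in such a state only in an exceptional slot.

If device 1 delivers only finitely often, its average cost is $\hat A_1$. Otherwise, split time into cycles at its deliveries. After the second delivery, $a_1\ge L_1$ always holds, and every cycle begins with $D_1=L_1$.

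A cycle in which $a_1$ exceeds $n/2$ has average cost at least $n/4$. Any other cycle has length at most $n/2$ and contains an exceptional slot, namely the first slot in which device 1 is scheduled. Consequently,

$$J^{\pi_1}\ge\frac n4\big(1-ne^{-\Omega(n)}\big).$$

For comparison, take the base with $p_1'=1-\sqrt\delta$ and $p_k'=\sqrt\delta\,p_k$ for $k\ge2$. Lemma 2(a) gives

$$J^*\le\frac{3n}2\Big(\frac{p_1}{1-\sqrt\delta}+K\sqrt\delta\Big)+O(1).$$

Choosing $\delta$ small and then $n$ large proves the lower bound. The upper bound is in Theorem 1. ∎

## Appendix D: Proof of Lemma 4

*The base probabilities.* Let $T_k=g+L/p_k$. Lemma 2(a), applied to the uniform base, shows that asymptotically optimal bases satisfy $B(\boldsymbol p)\le3KT/2+o(L)$. Lemma 2(b) then gives $T_k\le4KT$ for large $L$. Thus Lemma 3 applies, and

$$B(\boldsymbol p)=\tfrac32\Big(Kg+L\sum_k1/p_k\Big)+o(L).$$

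Subject to $\sum_kp_k\le1$, the sum $\sum_k1/p_k$ has minimum $K^2$, attained only at the uniform vector. By compactness, $p_k\to1/K$. This proves the first claims and gives $T_k=T+o(L)$ and $r=KD+o(L)$ for ready devices.

*The value of one packet.* Evaluate (3) with $r=KD$ at a ready state with $y=2T$ and $z=T$. Then $a=2T-r$, $b=T-r\ge g$, and

$$aT-C(x)=\tfrac12(T-r)(2T-r)\ge gT/2.$$

By continuity, there are constants $\kappa>0$ and $0<\varepsilon<1/4$, depending only on $K$ and $\gamma$, such that Lemma 3(c) applies to all ready states satisfying (8) with $3\varepsilon$ in place of $\varepsilon$.

Define $V(a,b,0)=W(b)$. Since $\lambda=1$ and continuing minimizes (2), the states satisfying (8) with $2\varepsilon$ obey

$$V(a,b,D)-V(a,b,D-1)=I(a-1,b-1,D)=K(y-T/2)+o(L).\tag{14}$$

*Optimal plans.* The dynamics are deterministic, so consider an optimal sequence of $H$ actions. Take a device that is ready in the first slot, in state $x=(a,b,D)$. Until it delivers or restarts, its values of $y$ and $z$ change by at most $KH=o(L)$. After either event, it generates for the rest of the plan, because $g>H$.

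By (1), its running cost plus terminal cost, minus $H\theta$, has one of three forms:

- $Q_a(H)+V(a+H,b+H,D-m)$, if it sends $m<D$ packets and does not restart;
- $F(s)=Q_a(s)+W(b+s)$, if it delivers in the $s$th slot;
- $Q_a(s)+W(a+s)$, if it restarts in the $s$th slot.

The first two equal $C(x)+o(L^2)$, and the third equals $aT+o(L^2)$. Replacing a restart by an idle slot would thus improve the plan, so this device does not restart. Moreover, if $D\le H$, then $a\ge(2-\varepsilon)T-KH>\theta$. In that case $F$ is strictly increasing.

Now suppose that the first slot is idle, or is given to a device $j$ with $D_j>H$. Let $k$ be any ready device that is not served in this slot.

If $k$ delivers in slot $s$ of the plan, exchange the actions in slots $1$ and $s$. Device $k$ then delivers earlier, and its cost falls strictly. Device $j$, if present, sends the same number of packets without delivering, so its cost is unchanged. This contradicts optimality.

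Hence $k$ does not deliver in the plan. Give it the first slot and keep all later actions. By (14), its cost falls by at least $K(y_k-T/2)-o(L)$. This remains true if the extra packet completes its update, since $F(s)\le F(H)$.

The saving is positive, so the first slot was not idle. The cost of $j$ rises by $K(y_j-T/2)+o(L)$. Optimality therefore gives $y_j\ge y_k-o(L)$, uniformly over (8). ∎

## Appendix E: Proof of Theorem 3

Take $\eta$ from Lemma 4 and put

$$\delta=\max\Big\{K\big(\eta+K(H+1)\big),\ 2\max_k|a_k-T|\Big\}=o(L).$$

Start time at zero, and let $s_k^0=-a_k$ and $s_k^1=0$. For $n\ge1$, let $s_k^{n+1}$ be the time just after the $n$th delivery of device $k$. As long as no restart occurs, for $s_k^n\le t<s_k^{n+1}$ its ages are

$$a=t-s_k^{n-1},\qquad b=t-s_k^n,$$

and it is ready from time $s_k^n+g$.

Call $\max_ks_k^n-\min_ks_k^n$ the *spread* of $s^n$. We prove by induction that no restart occurs, that $s^{n-1}$ and $s^n$ have spread at most $\delta$, and that

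$$|s_k^n-s_k^{n-1}-T|\le2\delta\quad\text{for all }k.\tag{15}$$

These statements hold for $n=1$. Assume them for $n$, and put $t_0=\min_ks_k^n+g$. Let $R_k$ be the number of unsent packets of the $n$th update of device $k$. All $R_k$ equal $L$ at time $t_0$.

We claim that each slot in $[t_0,t_0+KL)$ carries a packet of an $n$th update, chosen as in Lemma 4. Suppose that this holds for the slots before $t$.

*Progress is balanced.* Consider an earlier slot in which $j$ was served with $R_j>H$. For every ready $k$, Lemma 4 and the spread of $s^{n-1}$ give

$$R_k\le R_j+(\delta+\eta)/K.\tag{16}$$

If $k$ was still generating its $n$th update, fewer than $\delta$ slots had passed since $t_0$, so $R_j\ge L-\delta$. If $k$ had delivered, then $R_k=0$. In all cases, $R_k\le R_j+\delta$.

Counting from the last such slot, $R_j$ falls by at most $H+1\le\delta$. If $j$ has not been served, then $R_j=L$. Thus, at time $t$,

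$$|R_j-R_k|\le2\delta\quad\text{for all }j,k.\tag{17}$$

*Deliveries are close together.* Suppose that some device has delivered its $n$th update, and let $j$ be the first. When $j$ was served with $R_j=H+1$, all devices were ready, because $L-H-1>\delta$. By (16), the number of packets left just after its delivery was at most

$$(K-1)\Big(H+1+\frac{\delta+\eta}K\Big)\le\frac{K-1}K\Big(\delta+\frac\delta K\Big)\le\delta.\tag{18}$$

Since $\delta<g$, no $(n+1)$st update is ready before $t_0+KL$.

*Lemma 4 applies again.* Some device is ready at any such time $t<t_0+KL$. Before the first delivery, the device with the smallest $s_k^n$ is ready. After it, all unfinished devices are ready.

Also, $t-t_0=\sum_i(L-R_i)$. For every ready $k$, (15) and (17) therefore give

$$z_k=T+\sum_i(R_k-R_i)-\big(s_k^n-\min_is_i^n\big)=T+O(\delta),$$

$$y_k=z_k+s_k^n-s_k^{n-1}=2T+O(\delta).$$

The implied constants depend only on $K$. Hence (8) holds for large $L$, independently of $n$, and the claim follows.

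We conclude that $\max_ks_k^{n+1}=\min_ks_k^n+T$. By (18), $s^{n+1}$ has spread at most $\delta$. This gives (15) for $n+1$ and completes the induction.

Between consecutive deliveries, each receiver AoI thus rises from $T+o(L)$ to $2T+o(L)$. Therefore

$$J^{\pi_H}=3KT/2+o(L)=(1+o(1))B(\boldsymbol p).$$

To bound $J^*$, let the devices restart in cyclic order in the slots $i(L+1)$, $i\ge1$. The device that restarts in slot $i(L+1)$ receives the window of $L+1$ slots beginning at $i(L+1)+g+1$. These windows are disjoint. Each contains exactly one restart slot, and the device transmits in the other $L$ slots.

The device is ready for its next restart, because $2g+L+2\le K(L+1)$. Its updates are delivered every $K(L+1)$ slots, with age at most $g+L+1$. Hence

$$J^*\le K\Big(g+L+1+\frac{K(L+1)}2\Big).$$

Dividing the two estimates proves the theorem. ∎

## Appendix F: Proof of Theorem 4

Fix an integer $n\ge1$ and $\beta\in(2,3)$, and put $T=3nL$. Group $\mathcal A$ has $3n$ devices with age limit $1000nT$. Group $\mathcal B$ has $2n$ devices with age limit $\hat A=\lfloor\beta T\rfloor$. Sharing all offers equally within $\mathcal A$ gives

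$$B^*\le9nT/2+2n\hat A.\tag{19}$$

*Step 1: optimized bases neglect $\mathcal B$.* We first show that each device in $\mathcal B$ satisfies

$$\theta\ge\hat A-\frac{\hat A^2p}{6L}-o(L).\tag{20}$$

It suffices to consider subsequences on which $p$ converges. The delivery rate is at most $p/L$. If $p\to0$, the fraction of slots with $a<\hat A$ tends to zero, and (20) follows.

Otherwise, put $S=L/p$. A delivery that leaves an AoI below $S-L^{2/3}$ requires $L$ offers in a window shorter than this value. By Hoeffding's inequality, such deliveries have rate $o(1/L)$. For $u\le\hat A$, the fraction of slots with $a\le u$ is thus at most $(u-S)^+/S+o(1)$. Hence

$$\hat A-\theta\le\int_0^{\hat A}\min\{1,(u-S)^+/S\}\,du+o(L).$$

If $\hat A\ge2S$, the integral equals $\hat A-3S/2\le\hat A^2/(6S)$. Otherwise, it is at most $\hat A^2/(8S)$. This proves (20).

Take asymptotically optimal bases and let $s=\sum_{k\in\mathcal B}p_k$. By (19) and Lemma 2(b), $L/p_k\le22nT$ for $k\in\mathcal A$ and large $L$. Lemma 3 therefore applies to this group. Since $\sum_{k\in\mathcal A}1/p_k\ge9n^2/(1-s)$, we obtain

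$$B(\boldsymbol p)\ge\frac{9nT}2(1+s)+2n\hat A-\frac{\beta^2nT}2s-o(L).$$

Because $\beta<3$, comparison with (19) forces $s\to0$. It then forces $\sum_{k\in\mathcal A}1/p_k\to9n^2$, so $p_k\to1/(3n)$ on $\mathcal A$.

*Step 2: the improved policy stops serving $\mathcal B$.* After an initial period, some device in $\mathcal A$ has $a\ge T$ in every slot. Otherwise, $3nL=T$ packets would have been received in fewer than $T$ slots. By (4), the largest index is then at least $T/2-o(L)$.

A device in $\mathcal B$ with $D=L$ has index $W(a+1)-V(a+1,1,L-1)$. Compare two copies of the discounted base problem, started in $(a+1,0,L)$ and $(a+1,1,L-1)$, with the same offers. The second copy acts optimally. The first restarts whenever the second sends a packet of its initial update. It sends every later update in the same slots as the second, using a sample that is at least as fresh.

The first copy costs more only if that initial update is delivered within $\hat A$ slots, and the total excess is then at most $\hat A^2$. Letting the discount factor tend to one gives

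$$I(a,b,L)\le\hat A^2\Pr\big[\operatorname{Bin}(\hat A,p)\ge L-1\big]=o(1),$$

by the Chernoff bound and $p\hat A=o(L)$. After the initial period, such a device is therefore never scheduled. Each device in $\mathcal B$ consequently delivers only finitely often and has average cost $\hat A$.

*Step 3: the ratio.* By Lemma 2(b) and the Cauchy–Schwarz inequality, group $\mathcal A$ costs at least $9n^2L/2=3nT/2$. Serving all $5n$ devices in turn, one fresh update at a time, costs at most $5n(L+5nL/2)$. Thus

$$\liminf_{L\to\infty}\frac{J^{\pi_1}}{J^*}\ge\frac{3/2+2\beta}{25/6+5/(3n)}.$$

The right-hand side tends to $9/5$ as $\beta\uparrow3$ and $n\to\infty$. ∎
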